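# Nearly Linear-Time CFR with Instant Updates: Approximate Coarse Correlated Equilibria of Multiplayer Perfect-Recall Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) is the standard framework for large imperfect information games. However, the number of tree traversals in its guarantee grows with the number of information sets, and the same holds for accelerated methods. We give a deterministic CFR variant with instant updates that replaces this factor by a polylogarithm. For every $n$-player general-sum perfect-recall game of size $N$ with payoffs in $[0,1]$, at any depth, it computes an $\epsilon$-coarse correlated equilibrium in $\tilde O(n^4N/\epsilon)$ arithmetic operations. Given read-only lists of the terminal histories indexed by the players' sequences, it keeps only a constant number of values per action, as CFR does. In two-player zero-sum games, it returns an explicit profile with exploitability at most $\epsilon$ within the same bounds. A variant computes an $\epsilon$-extensive-form correlated equilibrium in $\tilde O(N/\epsilon)\cdot\mathrm{poly}(n,H,A)$ operations, where $H$ is the depth and $A$ is the largest number of actions.

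## 1. Introduction

Over the last decade, iterative solvers have produced expert play in imperfect information games (IIGs) such as poker (Moravčík et al., 2017). The target is usually a Nash equilibrium when the game is two-player zero-sum, and a form of correlated equilibrium otherwise. Refining the model of a game hurts the guarantees of these solvers twice: each traversal costs more, and more traversals are required.

CFR (Zinkevich et al., 2007) and its variants (Tammelin, 2014; Brown & Sandholm, 2019) have error bounds proportional to $|\mathcal I|/\sqrt T$ after $T$ traversals, where $|\mathcal I|$ is the number of information sets. Optimistic methods improve the rate in $T$ (Farina et al., 2022b). For coarse correlated equilibria in general trees, the best bound we know is $\tilde O(n\log|\mathcal V|/\epsilon)$ traversals (Fan et al., 2024). Here $\mathcal V$ is a player's set of reduced pure strategies, and $\log|\mathcal V|$ can be proportional to $|\mathcal I|$, so the time bound can be quadratic in the size of the game. Balanced sampling needs a number of plays nearly linear in the number of actions, but it is randomized and pays $\epsilon^{-2}$ and a power of the depth (Bai et al., 2022; Fiegel et al., 2023). Nearly linear time together with a $1/\epsilon$ dependence is known for shallow structures, such as matrix games (Nemirovski, 2004), box-simplex games (Sherman, 2017; Jambulapati & Tian, 2023) and normal-form games (Daskalakis et al., 2021).

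Two earlier methods change *when* CFR updates. Li et al. (2019) introduce instant updates, in which an information set uses its revised strategy within the current traversal. Their goal is provably faster convergence with the memory of CFR, but the leading term of their bound is still $|\mathcal I|/\sqrt T$. Lazy-CFR (Zhou et al., 2018), the closest method to ours, postpones an update until enough reach probability has accumulated. Its time bound scales with $\epsilon^{-2}$ and assumes a regular tree.

In this paper, we reach the goal of Li et al. with a different instant update. The strategy that a decision point *plays* reacts instantly to its estimated regret, and deliberately overreacts. The strategy that it *publishes* to the rest of the tree changes only occasionally. The overreaction earns enough to pay for each publication, so every decision point publishes only $\tilde O(n^2/\epsilon)$ times. For perfect-recall games with payoffs in $[0,1]$, this gives three deterministic results.

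- An $\epsilon$-coarse correlated equilibrium can be computed in $\tilde O(n^4N/\epsilon)$ operations, at any depth. In the input model of Section 2.1, the working memory is within a constant factor of that of CFR (Theorem 2).
- In two-player zero-sum games, the same bounds give an explicit profile with exploitability at most $\epsilon$ (Theorem 3).
- An $\epsilon$-extensive-form correlated equilibrium can be computed in $\tilde O(N/\epsilon)\cdot\mathrm{poly}(n,H,A)$ operations (Theorem 4). Earlier learning dynamics have guarantees that require polynomially many traversals (Farina et al., 2022a; Anagnostides et al., 2023).

Several ingredients have predecessors. Playing ahead of the current estimate is a form of optimism (Rakhlin & Sridharan, 2013). Anagnostides et al. (2022) bound squared multiplicative movement using a log barrier, and Soleymani et al. (2025) slow down learners whose regret is negative. Communicating only at threshold crossings is the idea of quantized-state simulation (Kofman & Junco, 2001).

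## 2. Background and Notation

### 2.1. Extensive-Form Games

The game has $n$ players and perfect recall. A terminal history $z\in Z$ has chance probability $c(z)$ and payoffs $u_i(z)\in[0,1]$. We treat forced moves as chance moves, so each information set has between $2$ and $A$ actions. Each player moves at most $H$ times in a play.

A **sequence** is either the empty sequence $\emptyset$ or a pair $Ia$ of an information set and one of its actions. A player's sequences and information sets form her **decision tree**. The parent of $Ia$ is $I$, and the parent $\mathrm{par}(I)$ of $I$ is her last sequence before $I$. We write $s_i(z)$ for her last sequence before $z$. Let $d\ge2$ be the total number of sequences of all players. The **size** of the game is $N=|Z|+d$. CFR stores $\Theta(d)$ numbers.

We count exact arithmetic operations and comparisons at unit cost, and $\tilde O$ hides powers of $\log(N/\epsilon)$, where $0<\epsilon\le1$. The read-only input consists of the decision trees and, for each sequence $s$ of each player $i$, the list of terminals with $s_i(z)=s$. Each entry supplies $c(z)$ and all $u_j(z)$ and $s_j(z)$. These lists can be built from an explicit game tree with $O(n)$ operations per node. Working memory excludes the input and a write-only output.

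### 2.2. Strategies and Equilibria

A **plan** is a vector $x\ge0$ with $x(\emptyset)=1$ and $\sum_a x(Ia)=x(\mathrm{par}(I))$. Plans represent both mixed and behavior strategies (von Stengel, 1996). Player $i$ has expected payoff $\langle\ell_i,x_i\rangle$, where

$$\ell_i(s)=\sum_{z:\,s_i(z)=s}c(z)u_i(z)\prod_{j\ne i}x_j(s_j(z)).\tag{1}$$

We call a reward vector $\ell\ge0$ **normalized** if $\langle\ell,x\rangle\le1$ for every plan $x$. The vector $\ell_i$ is normalized.

Consider profiles $x^1,\dots,x^T$ with nonnegative weights $w^t$ summing to one. Their mixture is an **$\epsilon$-coarse correlated equilibrium** ($\epsilon$-CCE) if

$$\sum_t w^t\langle\ell_i^t,x^*-x_i^t\rangle\le\epsilon$$

for every player $i$ and pure plan $x^*$. We call a two-player game zero-sum if $u_0+u_1=1$. The **exploitability** of a profile is then the average of the two players' gains from best responding.

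## 3. Method and Theory

We first define the method for a general system of binary decisions. We then bound its regret and apply it to an arbitrary game. Finally, we show how to implement it in nearly linear time.

### 3.1. Event-Driven Instant CFR

A **switch** $J$ is a decision with actions $0$ and $1$. A profile $p$ gives each switch positive probabilities $p_J(0)+p_J(1)=1$. Gradients are taken in the coordinates $p_J(1)$.

A function of $p$ is **$L$-positive** if it is a finite, possibly empty, sum of ratios $P/Q$. Here $P$ and $Q$ must be nonzero polynomials in the variables $p_J(0),p_J(1)$, with nonnegative coefficients and degree at most $L$.

A **switch system** with parameter $L\ge1$ consists of switches and *terms*. A term $z$ has a support $S(z)$ of at most $L$ switches. For each $J\in S(z)$ and action $a$, it has an $L$-positive function $v_{J,a,z}$ that depends only on the switches in $S(z)$. Define

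$$v_J(a)=\sum_{z:\,J\in S(z)}v_{J,a,z},\qquad g_J=v_J(1)-v_J(0),\qquad m_J=v_J(1)+v_J(0).$$

We require $v_J(a)\le1$ at every profile. The instantaneous regret $r_J(a)=v_J(a)-\sum_bp_J(b)v_J(b)$ satisfies

$$r_J(1)=p_J(0)g_J,\qquad r_J(0)=-p_J(1)g_J.\tag{2}$$

In a shallow game with two actions per move, one can take the switches to be the information sets and the terms to be the terminal histories. Then $v_J$ is the usual counterfactual value.

Fix $\eta\in(0,1/16]$ and $\rho\in(0,1/2]$, and put $\theta=\eta/(12L)$. We omit the subscript $J$ when it is clear. Each switch holds two **budgets** $B(0)$ and $B(1)$, both initially $\rho$. They determine

$$W=B(0)+B(1),\qquad h=\frac{B(0)B(1)}{W},\qquad \bar p(1)=\frac{B(0)}W,\qquad \bar p(0)=\frac{B(1)}W.$$

We call $\bar p$ the **published** strategy. Each switch divides time into its own **epochs**, during which its budgets are fixed. It keeps three sums $\xi,\mu,\zeta$, which are zero when an epoch begins.

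Let $\bar p^t$ be the published profile at the start of iteration $t$. The iteration has four steps.

**Step 1: advance.** At every switch, set

$$\xi\leftarrow\xi+\frac{w^tg(\bar p^t)}W,\qquad \mu\leftarrow\mu+\frac{w^tm(\bar p^t)}W.\tag{3}$$

The weight $w^t\ge0$ is the largest one that keeps the total weight at most $1$ and keeps $|\xi|\le\theta$ and $\mu\le1$ at all switches.

**Step 2: update instantly.** The **played** profile $p^t$ is given by

$$p^t(1)=\bar p(1)+2\bar p(0)\bar p(1)\,(\xi^{\rm old}+\xi^{\rm new}),\tag{4}$$

where $\xi^{\rm old}$ and $\xi^{\rm new}$ are the values before and after Step 1.

**Step 3: correct to first order.** For any function $F$ of the profile, write

$$\hat F^t=F(\bar p^t)+\langle\nabla F(\bar p^t),p^t-\bar p^t\rangle.$$

At every switch, set $\zeta\leftarrow\zeta+w^t\hat g^t/W$.

**Step 4: publish.** Stop if the total weight is $1$. Otherwise some switch has $|\xi|=\theta$ or $\mu=1$. End the epoch of one such switch. With $\beta=2\xi^2+8\eta^2\mu$, its new budgets are

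$$B'(0)=B(0)(1+\zeta)+h\beta,\qquad B'(1)=B(1)(1-\zeta)+h\beta.\tag{5}$$

The output is the mixture of the profiles $p^t$ with weights $w^t$. We call this method Event-Driven Instant CFR (EICFR). Steps 1–3 will be carried out implicitly.

To see the overreaction, suppose that $\zeta=\xi$. To first order, (5) moves the published log-odds by $2\xi$, whereas (4) moves the played log-odds at twice that slope.

### 3.2. Theoretical Analysis of EICFR

The goal of this section is Theorem 1. We begin with three lemmas that hold for every switch system.

**Lemma 1** *Every $L$-positive function $F$ satisfies*

$$|\hat F^t-F(\bar p^t)|\le\eta F(\bar p^t),\qquad |F(p^t)-\hat F^t|\le\eta^2F(\bar p^t),\qquad F(\bar p^t)\le2F(p^t).$$

**Proof** By (4), each variable changes by a relative amount at most $4\theta$ between $\bar p^t$ and $p^t$. Put $\chi=4L\theta=\eta/3$. A monomial of degree at most $L$ is multiplied by $1+\alpha+\alpha'$, where the linear part satisfies $|\alpha|\le\chi$ and

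$$|\alpha'|\le e^\chi-1-\chi\le\chi^2.$$

The same bounds hold for a nonnegative combination of such monomials.

Suppose $P$ and $Q$ are multiplied by $1+\alpha+\alpha'$ and $1+\omega+\omega'$. The relative change of $P/Q$ has linear part $\alpha-\omega$, which is at most $2\chi\le\eta$ in absolute value. Its remainder is

$$\left|\frac{\alpha'-\omega'-(\alpha-\omega)(\omega+\omega')}{1+\omega+\omega'}\right|\le5\chi^2\le\eta^2.$$

Summing over the ratios proves the first two claims. The third follows from $1-\eta-\eta^2\ge1/2$. ■

Applying Lemma 1 to $v(0)$ and $v(1)$ gives

$$|\hat g^t-g(\bar p^t)|\le\eta\, m(\bar p^t),\qquad |g(p^t)-\hat g^t|\le\eta^2m(\bar p^t).\tag{6}$$

Hence, throughout an epoch,

$$|\xi|\le\mu,\qquad|\zeta-\xi|\le\eta\mu,\qquad|\zeta|\le\theta+\eta\le1/8.\tag{7}$$

In particular, (5) keeps the budgets positive, so the method is well defined.

**Lemma 2** *Each switch ends at most $E=O(L^2\eta^{-2}\log(1/\rho))$ epochs. In particular, EICFR terminates.*

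**Proof** We show that the product of the budgets grows geometrically while their sum stays bounded. By (7) and $\mu\le1$, we have $\zeta^2\le\frac54\xi^2+5\eta^2\mu$. Multiplying the two equations in (5) gives

$$\frac{B'(0)B'(1)}{B(0)B(1)}\ge1-\zeta^2+(1-|\zeta|)\beta\ge1+\frac{\xi^2}2+2\eta^2\mu.$$

An epoch ends only when $|\xi|=\theta$ or $\mu=1$. In either case the ratio is at least $1+\theta^2/2$.

Next, $h\le W/4$ and (7) give

$$W'-W\le W\left(|\zeta|+\beta/2\right)\le W\mu\,(1+\eta+\theta+4\eta^2)\le2W\mu.$$

The sum of $W\mu$ over all epochs is at most $\sum_tw^tm(\bar p^t)\le2$. Thus $W\le2\rho+4\le5$ at all times. The product of the budgets starts at $\rho^2$ and never exceeds $25/4$, so there are $O(\theta^{-2}\log(1/\rho))$ epochs. Every iteration except the last ends an epoch. ■

**Lemma 3** *For every switch $J$ and action $a$,*

$$\sum_tw^tr_J(a;p^t)\le\rho+8\eta^2\sum_tw^tm_J(p^t).$$

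**Proof** Fix an epoch. Until the last step, sums range over its iterations, and $\xi,\mu,\zeta$ denote their final values. For the unfinished last epoch, we also define $B'$ by (5).

Let $\kappa^t=p^t(1)-\bar p(1)$, so $|\kappa^t|\le\theta$. By (3) and (4), the gain from the instant update telescopes:

$$\sum_tw^t\kappa^tg(\bar p^t)=2\bar p(0)\bar p(1)W\sum_t\left((\xi^{\rm new})^2-(\xi^{\rm old})^2\right)=2h\xi^2.$$

By (6), $|g(p^t)-g(\bar p^t)|\le2\eta\,m(\bar p^t)$. Since $2\theta\eta\le\eta^2$, we obtain

$$\sum_tw^t\kappa^tg(p^t)\ge2h\xi^2-\eta^2W\mu.$$

The second bound in (6) gives

$$\Big|\sum_tw^tg(p^t)-W\zeta\Big|\le\eta^2W\mu.$$

By (2), $r(1;p^t)=(\bar p(0)-\kappa^t)g(p^t)$ and $r(0;p^t)=(-\bar p(1)-\kappa^t)g(p^t)$. Therefore

$$\begin{aligned}
\sum_tw^tr(1;p^t)&\le B(1)\zeta-2h\xi^2+2\eta^2W\mu,\\
\sum_tw^tr(0;p^t)&\le-B(0)\zeta-2h\xi^2+2\eta^2W\mu.
\end{aligned}$$

Comparing with (5) and using $8h\le2W$, we get for both actions

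$$\sum_tw^tr(a;p^t)\le B(a)-B'(a)+4\eta^2W\mu.$$

Now sum over epochs. The budgets telescope and the last one is positive, so the total regret is at most $\rho+4\eta^2\sum_tw^tm(\bar p^t)$. Lemma 1 gives $m(\bar p^t)\le2m(p^t)$. ■

The next lemma represents any decision tree by switches so that each sequence depends on few of them. It combines the CFR regret decomposition with heavy paths (Sleator & Tarjan, 1983).

**Lemma 4** *Consider a decision tree with at most $d$ sequences, and let $D=\lceil\log_2(4d)\rceil^2$. In linear time and space, one can construct fewer switches than there are sequences, sets $S(s)$ of at most $D$ switches, a plan $x(p)$, and coefficients $q_{J,a}(s;p)$ for $J\in S(s)$, with the following properties.*

*(a) The functions $x(s;p)$, $1-x(s;p)$ and $q_{J,a}(s;p)$ are polynomials in the probabilities of the switches in $S(s)$, with nonnegative coefficients and degree at most $D$. Also $x(s;p)>0$. For a given $s$, the set $S(s)$ and all these values can be computed in $O(D)$ operations. For a given $J$, the sequences with $J\in S(s)$ can be listed in constant time each.*

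*(b) For normalized $\ell$, put $v_J(a)=\sum_{s:J\in S(s)}q_{J,a}(s;p)\ell(s)$. Then $v_J(a)\le1$. For each pure plan $x^*$, there is a set $\mathcal P$ of pairs $(J,a)$ with distinct switches such that, for every $p$ and every normalized $\ell$,*

$$\langle\ell,x^*-x(p)\rangle=\sum_{(J,a)\in\mathcal P}r_J(a),\qquad\sum_{(J,a)\in\mathcal P}m_J\le2D.$$

**Proof** *Construction.* Join each internal node of the decision tree to a child with a largest subtree. This partitions the nodes into heavy paths. The tree has fewer than $2d$ nodes, and leaving a heavy path at least halves the subtree size. Thus any route from the root meets at most $\lambda=\lceil\log_2(4d)\rceil$ heavy paths.

The *exits* of a heavy path $\gamma$ are the actions that leave $\gamma$ at its information sets, in top-down order. We append a final exit, below all nodes of $\gamma$, which means never leaving. The *items* of $\gamma$ are its own sequences and the heavy paths attached directly to it.

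Suppose the player is at the top of $\gamma$ and uses exit $e$. Each item $j$ has an index $e_j$, defined as follows.

- If $j$ is a path that starts at an exit, then $e_j$ is that exit. The item is reached exactly when $e=e_j$.
- Otherwise $j$ is a sequence of $\gamma$ or is attached to one, and $e_j$ is the first exit below that sequence. The item is reached exactly when $e\ge e_j$.

Build a balanced binary search tree whose leaves are the exits of $\gamma$. It has depth at most $\lambda$, and its internal nodes are the switches. The player selects an exit by descending this tree with probabilities $p$, independently for each heavy path. Let $x(p)$ be the resulting plan.

A sequence $s$ is reached exactly when, on each heavy path between the root and $s$, the item $j$ leading to $s$ is reached. Let $S(s)$ consist of the switches on the search paths to these indices $e_j$. For a switch $J$ of $\gamma$, let $q_{J,a}(s;p)$ be the probability of reaching $s$ from the top of $\gamma$, given that the search arrives at $J$ and takes $a$.

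*Part (a).* We have $|S(s)|\le\lambda^2=D$. Once a search leaves the search path to $e_j$, it is already decided whether $j$ is reached. Each quantity in (a) is therefore the probability of an event determined by the switches in $S(s)$, and so is a polynomial of the stated kind. Every exit has positive probability, which gives $x(s;p)>0$. One backward pass over the search paths evaluates all these quantities. If we order the items of each path by index, recursively, then the sequences with $J\in S(s)$ form a contiguous block.

*Part (b).* Define values recursively. A sequence item $s$ has value $V(s)=\ell(s)$. For a path, let $U_\gamma(e)$ be the total value of the items reached by exit $e$, and let $V(\gamma)=\mathbb E\,U_\gamma(e)$. The root path has value $\langle\ell,x(p)\rangle$.

The quantity $v_J(a)$ is the part of $\mathbb E[U_\gamma\mid J,a]$ contributed by items whose index lies below $J$ in the search tree. Each other item contributes the same amount for all exits below $J$. Hence

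$$r_J(a)=\mathbb E[U_\gamma\mid J,a]-\mathbb E[U_\gamma\mid J].$$

The plan $x^*$ uses an exit $e^*$ on each heavy path that it reaches. Let $\mathcal P$ consist of the pairs on the search paths to these exits. On one heavy path, their regrets telescope to $U_\gamma(e^*)-V(\gamma)$. Writing $V^*$ for values under $x^*$, we have

$$V^*(\gamma)-V(\gamma)=U_\gamma(e^*)-V(\gamma)+\sum_{\gamma'}\big(V^*(\gamma')-V(\gamma')\big),$$

where $\gamma'$ ranges over the attached paths reached by $e^*$. Expanding this recursion from the root proves the identity in (b).

Finally, $v_J(a)\le\max_eU_\gamma(e)$. This is at most $1$, since some plan reaches $\gamma$, takes a maximizing exit and follows $p$ on the lower paths. Now consider the paths reached by $x^*$ that have a given number of heavy paths above them. Their subtrees are disjoint, so we can modify $x^*$ in this way inside all of them at once. Normalization shows that their values $\max_eU_\gamma(e)$ sum to at most $1$. There are at most $\lambda$ such levels, and each path contributes at most $\lambda$ switches to $\mathcal P$. Thus $\sum_{\mathcal P}m_J\le2\lambda^2=2D$. ■

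Apply Lemma 4 to every player. Take the terminal histories as terms, with $S(z)=\bigcup_iS(s_i(z))$. For a switch $J\in S(z)$ of player $i$, let

$$v_{J,a,z}(p)=c(z)\,u_i(z)\,q_{J,a}(s_i(z);p)\prod_{j\ne i}x_j(s_j(z);p).\tag{8}$$

Summing over $z$ gives the values of Lemma 4(b) for the rewards (1). We therefore have a switch system with $L=nD$. Set $\rho=\epsilon/(2d)$, and let $\eta$ be the largest power of two with $\eta^2\le\epsilon/(256D)$.

**Theorem 1** *In an $n$-player perfect-recall game with payoffs in $[0,1]$, EICFR with these parameters outputs a $(9\epsilon/16)$-CCE. Each switch publishes $O(n^2D^3\log(d/\epsilon)/\epsilon)$ times.*

**Proof** Fix a player $i$ and a pure plan $x^*$. The set $\mathcal P$ of Lemma 4 does not depend on $t$. Lemmas 3 and 4 give

$$\sum_tw^t\langle\ell_i^t,x^*-x_i(p^t)\rangle\le d\rho+8\eta^2\sum_tw^t\sum_{(J,a)\in\mathcal P}m_J(p^t)\le d\rho+16D\eta^2\le\frac{9\epsilon}{16}.$$

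Lemma 2 bounds the number of publications. ■

### 3.3. Time and Space Complexity

There can be about $d/\epsilon$ iterations, so we cannot visit every switch in each of them. The next lemma confines the work of an iteration to the terms of the switch that publishes.

**Lemma 5** *Consider a switch system with $k$ switches and $M$ terms. Suppose that $C$ operations suffice to evaluate all functions of one term and their derivatives in one given direction. Then EICFR can be run in*

$$O\big(k+EML\,(C+L\log(2k))\big)$$

*operations, plus the cost of listing the terms of each switch $O(E)$ times. It stores $O(k)$ numbers, in addition to the scratch space for one term.*

**Proof** Let $\tau$ be the total weight so far, and define

$$\delta_J=\sum_tw^t\big(p_J^t(1)-\bar p_J^t(1)\big),$$

where the sum runs over all iterations so far. Each switch stores its budgets, $g_J(\bar p)$ and $m_J(\bar p)$. It also stores $\xi_J,\mu_J,\delta_J$ as of a time stamp.

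While its budgets, $g_J(\bar p)$ and $m_J(\bar p)$ are unchanged, $\xi_J$ and $\mu_J$ are linear in $\tau$. Over any such stretch of total weight $w$, equation (4) shows that $\delta_J$ increases by

$$2\bar p_J(0)\bar p_J(1)\,w\,(\xi^{\rm start}+\xi^{\rm end}).$$

A switch can therefore be brought up to date in constant time. The time at which it would next violate a constraint of Step 1 is also found in constant time. We keep these deadlines in a heap, whose minimum determines $w^t$ and the switch that publishes.

It remains to recover $\zeta_J$. For a function $F$, define

$$\Lambda_F=\tau F(\bar p)+\langle\nabla F(\bar p),\delta\rangle.\tag{9}$$

Steps 1–3 increase $\Lambda_F$ by exactly $w^t\hat F^t$. A publication may also make it jump. Each switch keeps a number $\Gamma_J$, equal to the value of $\Lambda_{g_J}$ at the start of its epoch plus all later jumps. Then

$$W_J\zeta_J=\Lambda_{g_J}-\Gamma_J.$$

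When $J$ ends an epoch, we scan the terms with $J\in S(z)$ twice.

1. The first scan brings the switches in their supports up to date and computes $\Lambda_{g_J}$ term by term. We recover $\zeta_J$, apply (5), reset $\xi_J$ and $\mu_J$, and set $\Gamma_J$ to the value of $\Lambda_{g_J}$ just computed.
2. The second scan evaluates each term at the old and new published profiles. For every $K\in S(z)$, including $J$, we add the term's changes to $g_K(\bar p)$ and $m_K(\bar p)$. We also add its change in $\Lambda_{g_K}$ to $\Gamma_K$ and update the deadline of $K$.

No other term depends on $J$, so all stored quantities remain correct. Each scanned term costs $O(C+L\log(2k))$. A term belongs to at most $L$ switches, and each of them publishes at most $E$ times. Initialization takes one pass over the switches and terms.

For the output, we write each weight $w^t$. We also write $\bar p_J$ and the linear function $\xi_J(\tau)$ initially and whenever they change. By (4), this record determines every $p^t$. ■

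**Theorem 2** *For every $n$-player perfect-recall game with payoffs in $[0,1]$, EICFR deterministically computes an $\epsilon$-CCE, in the form of the record above, using*

$$O\!\left(\frac{n^4N\,\log^{11}(2d)\,\log(2d/\epsilon)}{\epsilon}\right)$$

*arithmetic operations. In the input model of Section 2.1, its working memory is $O(d)$ numbers.*

**Proof** Correctness is Theorem 1. By Lemma 4(a), the functions (8) of one terminal can be evaluated in $O(nD)$ operations and $O(d)$ space. Carrying a directional derivative through each operation changes these bounds by a constant factor. To list the terms of a switch, we run through its block of sequences and read their input lists. The blocks have total length at most $dD$.

Now apply Lemma 5 with $k<d$, $M=|Z|$, $L=nD$, $C=O(nD)$ and $E=O(n^2D^3\log(d/\epsilon)/\epsilon)$. The total is $O(n^4ND^5\log(2d)\log(2d/\epsilon)/\epsilon)$, and $D=O(\log^2(2d))$. ■

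## 4. EICFR Variants

### 4.1. Average Strategies in Zero-Sum Games

In a zero-sum game, one usually wants a single strategy for each player. We obtain it by averaging the linearized plans, which requires no record of the iterations.

**Theorem 3** *For every two-player zero-sum perfect-recall game with payoffs in $[0,1]$, an explicit profile with exploitability at most $\epsilon$ can be computed deterministically in $\tilde O(N/\epsilon)$ operations. In the input model of Section 2.1, the working memory is $O(d)$ numbers.*

**Proof** Let $X_i=\sum_tw^tx_i(p^t)$. We output $\hat X_i=\sum_tw^t\hat x_i^t$, where each coordinate is linearized as in Step 3.

The equality constraints on plans hold identically in $p$, so they also hold for $\hat X_i$. Lemma 1 gives $\hat X_i\ge(1-2\eta^2)X_i\ge0$ coordinatewise. Thus $\hat X_i$ is a plan. Since payoffs lie in $[0,1]$, its worst-case payoff is at most $2\eta^2$ below that of $X_i$.

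Adding the two regret bounds of Theorem 1 shows that the best-response gains against $(X_0,X_1)$ sum to at most $9\epsilon/8$. This sum equals one minus the two worst-case payoffs. The output therefore has exploitability at most $9\epsilon/16+2\eta^2\le\epsilon$.

To compute $\hat X_i(s)$, apply (9) to $F=x_i(s;\cdot)$ and keep one accumulator for its jumps. At the end, subtract the accumulator from $\Lambda_F$. Jumps occur only when a switch in $S(s)$ publishes, and each takes $O(D)$ operations to evaluate. This adds $O(dD^2E)$ operations and $O(d)$ space. ■

### 4.2. Extensive-Form Correlated Equilibria

Suppose a mediator draws a pure profile from the mixture and reveals each recommended action when its information set is reached. A player who disobeys receives no further recommendations. The mixture is an **$\epsilon$-extensive-form correlated equilibrium** ($\epsilon$-EFCE) if no player can gain more than $\epsilon$ in expectation (von Stengel & Forges, 2008). We bound the total gain of a deviation, which may disobey at different information sets in different plays.

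Following Gordon et al. (2008) and Farina et al. (2022a), each player learns a deviation and plays a fixed point of it. We use the following consequence of the matrix-tree theorem (Chaiken, 1982). Let $Y$ be a positive $k\times k$ matrix whose rows all sum to $o\le1$.

- If $o=1$, its stationary distribution is proportional to a vector of polynomials in its off-diagonal entries. These have degree $k-1$ and nonnegative coefficients.
- If $o<1$, then $\det(\mathrm{Id}-Y)$ and the entries of the adjugate of $\mathrm{Id}-Y$ are polynomials in the off-diagonal entries and $1-o$. These have degrees $k$ and $k-1$, respectively, and nonnegative coefficients.

**Theorem 4** *For every $n$-player perfect-recall game with payoffs in $[0,1]$, at most $H$ moves per player and at most $A$ actions per move, an $\epsilon$-EFCE can be computed deterministically in $\tilde O(N/\epsilon)\cdot\mathrm{poly}(n,H,A)$ operations.*

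**Proof** *Deviations.* The deviations of a player are the plans $y$ of another decision tree. Its nonempty sequences are pairs $(Ia,Kb)$, where $Ia$ is the last recommendation received and $Kb$ is the last action taken. A pair is valid if $K=I$, or if $K$ lies below an action of $I$ other than $a$.

Write $s=\mathrm{par}(K)$. The choice of $b$ in $(Ia,Kb)$ follows the sequence $(s,s)$ if $K=I$, and follows $(Ia,s)$ otherwise. The root is $(\emptyset,\emptyset)$. These trees have at most $d'=dHA$ sequences in total. Applying $y$ to recommendations drawn from a plan $x$ gives the plan

$$\phi_y(x)(Kb)=\sum_{Ia}x(Ia)\,y(Ia,Kb),$$

where the sum is over valid pairs. Apply Lemma 4 to the deviation trees, obtaining positive plans $y(p)$ and $D'=\lceil\log_2(4d')\rceil^2$.

*Fixed points.* For $y=y(p)$, we construct a plan $x=\phi_y(x)$ from the top down. At an information set $K$ with parent $s$, put

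$$Y_{ab}=y(Ka,Kb),\qquad f(b)=\sum_{Ia:\,I\ne K}x(Ia)\,y(Ia,Kb).$$

The rows of $Y$ sum to $o=y(s,s)$, and the fixed-point equation is $x(K\cdot)=f+x(K\cdot)Y$.

If $s=\emptyset$, then $f=0$ and $o=1$, and we take the stationary distribution of $Y$. Otherwise $o<1$, because disobeying at $s$ has positive probability. We then take $x(K\cdot)=f(\mathrm{Id}-Y)^{-1}$. The fixed-point equation already holds at $s$, so

$$(1-o)\sum_bx(Kb)=\sum_bf(b)=\phi_y(x)(s)-o\,x(s)=(1-o)\,x(s).$$

Hence $x$ is a plan.

By Lemma 4(a), the entries of $y$ and the quantity $1-o$ are polynomials with nonnegative coefficients and degree at most $D'$. The formulas above therefore introduce at $K$ a denominator of degree at most $AD'$. Let $Q_K$ be the product of the denominators introduced at $K$ and at the information sets preceding it. If $K$ is the player's $j$-th move, induction on $j$ shows that $Q_K$ and $Q_Kx(Kb)$ have nonnegative coefficients and degree at most $jAD'$.

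*The switch system.* Let all players use their fixed points, and define $\ell_i$ by (1). In the deviation tree of player $i$, give $(Ia,Kb)$ the reward $x_i(Ia)\ell_i(Kb)$, and give the root the reward $\ell_i(\emptyset)$. Call this vector $\ell_i'$. Every deviation $y^*$ satisfies

$$\langle\ell_i',y^*\rangle=\langle\ell_i,\phi_{y^*}(x_i)\rangle.$$

Thus $\ell_i'$ is normalized. Since $x_i$ is a fixed point of $y_i(p)$, the gain from deviating to $y^*$ is exactly $\langle\ell_i',y^*-y_i(p)\rangle$.

Split the values in Lemma 4(b) into one term for each terminal $z$. This term involves only the switches of the roots and of the pairs $(Ia,Kb)$ with $I$ and $K$ on the way to $z$. Its functions are sums of products of a nonnegative constant, one coefficient $q$, and at most one coordinate of each player's plan. They are therefore $L$-positive with $L=2nH^2A^2D'$, which also bounds the support size.

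Evaluating a term and its directional derivatives requires solving $O(nH)$ linear systems of order at most $A$, so $C=\mathrm{poly}(n,H,A,D')$. We store the term lists of the switches explicitly. Choose $\rho$ and $\eta$ as before, with $d',D'$ in place of $d,D$. The calculation in Theorem 1 bounds the average gain of every pure deviation by $\epsilon$, and Lemmas 2 and 5 give the running time. ■

## 5. Conclusion

We have shown that instant updates, combined with occasional publication, give a CFR variant that runs in $\tilde O(N/\epsilon)$ operations for any fixed number of players. It finds approximate coarse correlated equilibria, and approximate Nash equilibria of two-player zero-sum games, in perfect-recall games of any depth. With indexed read-only input, it uses the same order of memory as CFR.

The guarantees concern self-play on a shared clock in exact arithmetic. The logarithmic factors are large, and we have not run experiments. We do not claim that the dependence on $\epsilon$ is optimal, since matrix games can be solved with fewer than $1/\epsilon$ matrix-vector products (Karmarkar et al., 2026). It remains open whether the factors of $H$ and $A$ can be removed from Theorem 4.

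## References

Anagnostides, I., Farina, G., Kroer, C., Lee, C.-W., Luo, H., and Sandholm, T. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS*, 2022.

Anagnostides, I., Farina, G., and Sandholm, T. Near-optimal $\Phi$-regret learning in extensive-form games. *ICML*, 2023.

Bai, Y., Jin, C., Mei, S., and Yu, T. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

Brown, N. and Sandholm, T. Solving imperfect-information games via discounted regret minimization. *AAAI*, 2019.

Chaiken, S. A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 1982.

Daskalakis, C., Fishelson, M., and Golowich, N. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.

Fan, Z., Kroer, C., and Farina, G. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.

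Farina, G., Celli, A., Marchesi, A., and Gatti, N. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. *Journal of the ACM*, 2022a.

Farina, G., Lee, C.-W., Luo, H., and Kroer, C. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*, 2022b.

Fiegel, C., Ménard, P., Kozuno, T., Munos, R., Perchet, V., and Valko, M. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

Gordon, G., Greenwald, A., and Marks, C. No-regret learning in convex games. *ICML*, 2008.

Jambulapati, A. and Tian, K. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.

Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

Kofman, E. and Junco, S. Quantized-state systems: A DEVS approach for continuous system simulation. *Transactions of the Society for Computer Simulation International*, 2001.

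Li, H., Hu, K., Qi, Y., and Song, L. Efficient CFR for imperfect information games with instant updates. *ICML Workshop on Real-World Sequential Decision Making*, 2019.

Moravčík, M., et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 2017.

Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

Sleator, D. and Tarjan, R. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

Soleymani, A., Piliouras, G., and Farina, G. Faster rates for no-regret learning in general games via cautious optimism. *STOC*, 2025.

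Tammelin, O. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

von Stengel, B. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

von Stengel, B. and Forges, F. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 2008.

Zhou, Y., Ren, T., Li, J., Yan, D., and Zhu, J. Lazy-CFR: Fast and near optimal regret minimization for extensive games with imperfect information. arXiv:1810.04433, 2018.

Zinkevich, M., Johanson, M., Bowling, M., and Piccione, C. Regret minimization in games with incomplete information. *NeurIPS*, 2007.
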